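# Half-Quadratic Optimization without Rank or Coercivity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiplicative half-quadratic optimization for sums of $C^1$ potential functions of the norms of affine residuals. The potentials are nondecreasing, and their weighting functions are bounded and nonincreasing. Each inner least-squares problem is treated by an arbitrary positive number of warm-started conjugate gradient steps, which includes exact solution. The inner systems may be singular and the objective need not be coercive. We prove that the iterates are always bounded, that they approach a continuum of stationary points, and that they converge if and only if the weights converge. It follows that they converge to a stationary point, for all matrices, data, and starting points, when the potentials are definable in a common o-minimal structure. This covers redescending potentials such as the Tukey biweight. We also construct a coercive $C^\infty$ objective on $\mathbb R^4$ for which the iterates fail to converge from an open set of starting points, so smoothness cannot replace definability.

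**Key words.** half-quadratic optimization, iteratively reweighted least squares, nonconvex optimization, singular systems, conjugate gradient, Kurdyka–Łojasiewicz property

**AMS subject classifications.** 65F10, 65F22, 65K05, 90C26, 94A08

## 1. Introduction

This paper concerns the minimization over $\mathbb R^N$ of

$$\Theta(x):=\sum_{k=1}^K\theta_k\big(\|r_k(x)\|\big),\qquad r_k(x):=A_kx-a_k, \tag{1.1}$$

where $A_k\in\mathbb R^{N_k\times N}$, $a_k\in\mathbb R^{N_k}$, and $\|\cdot\|$ is the Euclidean norm. Throughout, each *potential function* $\theta=\theta_k:\mathbb R_+\to\mathbb R$ satisfies the conditions of Robini and Zhu [1]:

- (C1) $\theta$ is nondecreasing and not constant;
- (C2) $\theta$ is continuous on $\mathbb R_+$ and $C^1$ on $(0,+\infty)$;
- (C3) $t\mapsto\theta'(t)/t$ is nonincreasing and bounded on $(0,+\infty)$.

Let $\theta^\ddagger$ be the continuous extension of $\theta'(t)/t$ to $\mathbb R_+$. The *weights* at $x$ are $\varepsilon_k(x):=\theta_k^\ddagger(\|r_k(x)\|)$, and $\varepsilon:=(\varepsilon_1,\dots,\varepsilon_K)$. Half-quadratic optimization, which goes back to Geman and Reynolds [2], is the iteration

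$$x^{(p+1)}\in\operatorname*{arg\,min}_{y\in\mathbb R^N}\ \sum_{k=1}^K\varepsilon_k(x^{(p)})\,\|r_k(y)\|^2 . \tag{1.2}$$

We call the normal equations of (1.2) the *inner system*.

### 1.1. Motivation

Robust regression and edge-preserving reconstruction often use potentials that are constant beyond a threshold. The standard example is the Tukey biweight

$$\vartheta_{\rm TB}(t):=1-\big(\max\{0,\,1-t^2/6\}\big)^3 .$$

The weight of a large residual is then zero, so the inner system can be singular or arbitrarily ill-conditioned, and the sublevel sets of $\Theta$ can be unbounded. Both difficulties occur in the deblurring problems of [1, sections 5.2 and 5.3], where they are handled by continuation or by an additional penalty. We ask whether the iteration converges on the unmodified objective.

### 1.2. Previous work

The results of [1] extend those of [3, 4, 5]. They assume that the sublevel set $\mathcal L_0:=\{x:\Theta(x)\le\Theta(x^{(0)})\}$ is bounded and that

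- (C4) the matrices $A_k$ whose potentials are strictly increasing have no common nonzero null vector.

Condition (C4) says exactly that every inner system is positive definite [1, Proposition 2.4]. Let $\mathcal S$ be the set of stationary points of $\Theta$. Under these two assumptions the iterates approach $\mathcal S$ [1, Theorems 3.7 and 3.12]. The main result, [1, Theorem 3.9], is that they converge to a point if, in addition, $\mathcal S$ is *level-discrete*, meaning that it meets each level set of $\Theta$ in a discrete or empty set.

Robini, Yang, and Zhu [6] replaced level-discreteness by the Kurdyka–Łojasiewicz (KL) property and allowed inexact inner solutions, computed by truncated conjugate gradient. Robini, Wang, and Zhu [7] extended this to general quadratic majorization-minimization. Both works concern positive definite inner systems. The general KL theory of descent methods [8, 9, 10] applies to bounded sequences, and it requires an angle condition or a decrease of the objective proportional to the squared step length. Without (C4), both requirements can fail and the iteration map can be discontinuous (Example 1).

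Three other lines of work are related to our proofs.

- Dikin [11], Stewart [12], and Todd [13] showed that weighted least-squares solutions are bounded independently of the weights. Lemma 3.2 is a form of this fact.
- Aharoni, Duchet, and Wajnryb [14] and Meshulam [15] showed that successive projections onto finitely many affine subspaces are bounded; see also [16]. Our Lyapunov function is inspired by their induction on the dimension.
- Smooth functions with nonconvergent descent trajectories, which follow a valley of infinite length, are classical [8]; see [17] for discrete iterations. Section 4 builds such a valley within the class (1.1).

### 1.3. Contributions

We solve each inner system by any positive number of conjugate gradient steps started at the current iterate. Running the solver to termination gives the solution of (1.2) nearest to $x^{(p)}$, so the algorithm of [1] is a special case. Assuming only (C1)–(C3), we prove the following for every starting point.

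1. The iterates satisfy a bound that depends neither on the potentials nor on the numbers of inner steps (Theorem 3.3).
2. The steps and the gradients tend to zero, and the cluster points form a continuum of stationary points (Theorem 3.4).
3. The iterates converge if and only if the weights converge (Theorem 3.5).

Statement 3 is the central result. It is not a matter of continuity, because the next iterate depends on the ratios of weights that may all tend to zero. Its proof uses the strict convexity of the spheres on which the weights vanish.

We deduce convergence to a stationary point in two cases. The first is a condition on the weights that is weaker than level-discreteness (Corollary 3.6), so [1, Theorem 3.9] is recovered. The second is the KL property (Theorem 3.8), which holds for tame potentials (Corollary 3.9). Neither case requires (C4) or a bounded sublevel set. Finally, Theorem 4.1 shows that convergence can fail for a coercive $C^\infty$ objective satisfying (C4).

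Our inner solver is conjugate gradient in exact arithmetic; we do not treat the arbitrary inexact solutions allowed in [6, 7]. We prove that the trajectory has finite length only under the KL property and when the inner system at the limit is nonsingular. As in [1], the limit is stationary but need not be a minimizer.

### 1.4. Organization

Section 2 defines the algorithm and describes a single iteration. Section 3 establishes boundedness, point-to-set convergence, and convergence in norm, in that order. Section 4 gives the divergent example, using a representation lemma proved in Appendix A.

## 2. Half-quadratic optimization

### 2.1. Basic properties of potential functions

*Notation.* For $w\in\mathbb R_+^K$, let

$$Q_w(y):=\frac12\sum_{k}w_k\|r_k(y)\|^2,\qquad M_w:=\sum_k w_kA_k^TA_k .$$

Then $\nabla Q_w(y)=\sum_kw_kA_k^Tr_k(y)$ and $\operatorname{null}(M_w)=\bigcap_{k:\,w_k>0}\operatorname{null}(A_k)$. In particular, $\nabla Q_w$ takes its values in $\operatorname{range}(M_w)$. We write $\overline{\mathcal B}(x,\rho)$ for a closed ball, and we set

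$$\Lambda:=1+\max_k\|A_k\|,\qquad \mu:=\Lambda^2\sum_k\theta_k^\ddagger(0),$$

so that $\|M_{\varepsilon(x)}\|\le\mu$ for all $x$.

The next lemma collects facts from [1, section 2].

**Lemma 2.1.**

(i) *For each $k$ there is a threshold $\tau_k\in(0,+\infty]$ such that $\varepsilon_k(x)>0$ if and only if $\|r_k(x)\|<\tau_k$. The function $\theta_k$ is strictly increasing on $[0,\tau_k)$ and constant on $[\tau_k,+\infty)$.*

(ii) *$\Theta$ is $C^1$ and bounded below, and $\nabla\Theta(x)=\nabla Q_{\varepsilon(x)}(x)$.*

(iii) *$\Theta(y)-\Theta(x)\le Q_{\varepsilon(x)}(y)-Q_{\varepsilon(x)}(x)$ for all $x$ and $y$.*

*Proof.* The function $\theta_k^\ddagger$ is continuous, nonnegative, nonincreasing, and not identically zero. Thus (i) holds with $\tau_k:=\sup\{t:\theta_k^\ddagger(t)>0\}$. The function $t\mapsto\theta_k(\sqrt t)$ is $C^1$ on $\mathbb R_+$ with derivative $\frac12\theta_k^\ddagger(\sqrt t)$, so it is concave. The chain rule and the bound $\Theta\ge\sum_k\theta_k(0)$ give (ii). The tangent inequality for concave functions gives (iii). ∎

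### 2.2. Construction of the algorithm

Fix $w\in\mathbb R_+^K$ and $y_0\in\mathbb R^N$, and write $g_j:=\nabla Q_w(y_j)$. The conjugate gradient (CG) method sets $d_0:=-g_0$ and, as long as $g_j\ne0$,

$$y_{j+1}:=y_j+\frac{\|g_j\|^2}{\langle d_j,M_wd_j\rangle}\,d_j,\qquad d_{j+1}:=-g_{j+1}+\frac{\|g_{j+1}\|^2}{\|g_j\|^2}\,d_j .$$

All the vectors $g_j$ and $d_j$ lie in $\operatorname{range}(M_w)$, where $M_w$ is positive definite. The theory of Hestenes and Stiefel [18] therefore applies on that subspace: the $g_j$ are mutually orthogonal, $\langle g_j,d_i\rangle=0$ for $i<j$, the values $Q_w(y_j)$ decrease, and $g_n=0$ for some $n\le N$. Since $y_n-y_0\perp\operatorname{null}(M_w)$, the point $y_n$ is the minimizer of $Q_w$ nearest to $y_0$.

**Algorithm 1.** *Choose $x^{(0)}\in\mathbb R^N$. For each $p\in\mathbb N$, choose an integer $m_p\ge1$ and let $x^{(p+1)}$ be the result of $m_p$ CG steps applied to $Q_{\varepsilon(x^{(p)})}$ from $y_0=x^{(p)}$, stopping earlier if the gradient vanishes.*

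The integers $m_p$ are arbitrary and may come from any stopping rule. We call the algorithm *exact* if $m_p=N$ for all $p$. Under (C4), the exact algorithm is the one studied in [1].

*Remark 1.* A fixed positive definite preconditioner amounts to a linear change of variables, which preserves the form (1.1). The results of section 3 therefore extend to this case, with the bound of Theorem 3.3 expressed in the new variables.

### 2.3. Properties of a single iteration

We need the following classical consequences of the orthogonality relations [18].

**Lemma 2.2.** *Let $0\le j\le m\le n$.*

(i) *$y_j-y_0=-\sum_{i<j}c_ig_i$ for some positive numbers $c_i$ depending on $j$.*

(ii) *$\langle g_m,y_m-y_j\rangle=0$.*

(iii) *$\langle y_j-y_0,\,y_m-y_j\rangle\ge0$. In particular, $y_j$ is within distance $\|y_m-y_0\|$ of both $y_0$ and $y_m$.*

(iv) *$\langle y_m-y_0,\,z-y_m\rangle\ge0$ for every minimizer $z$ of $Q_w$.*

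*Proof.* By induction, $d_j=-\|g_j\|^2\sum_{i\le j}g_i/\|g_i\|^2$ for $j<n$. This gives (i). It also gives $\langle d_i,d_j\rangle>0$ for $i,j<n$, and hence (iii). Property (ii) holds because $g_m\perp d_i$ for $i<m$. For $z=y_n$, property (iv) is a case of (iii). Any other minimizer differs from $y_n$ by a vector of $\operatorname{null}(M_w)$, which is orthogonal to $y_m-y_0$. ∎

*Notation.* From now on, $\mathcal X:=(x^{(p)})_p$ is a sequence generated by Algorithm 1, and

$$\Delta_p:=x^{(p+1)}-x^{(p)},\qquad M_p:=M_{\varepsilon(x^{(p)})},\qquad \delta_p^2:=\langle\Delta_p,M_p\Delta_p\rangle=\sum_k\varepsilon_k(x^{(p)})\|A_k\Delta_p\|^2,$$

with $\delta_p\ge0$.

**Lemma 2.3.** *We have $\delta_p^2=-\langle\nabla\Theta(x^{(p)}),\Delta_p\rangle$ and*

$$\Theta(x^{(p)})-\Theta(x^{(p+1)})\ \ge\ \frac{\delta_p^2}{2}\ \ge\ \frac{\|\nabla\Theta(x^{(p)})\|^2}{2\mu}. \tag{2.1}$$

*Proof.* Let $Q:=Q_{\varepsilon(x^{(p)})}$ and $x^{(p+1)}=y_m$. We may assume that $g_0=\nabla\Theta(x^{(p)})$ is nonzero, so that $m\ge1$. Since $g_m=g_0+M_p\Delta_p$ is orthogonal to $\Delta_p$, we obtain the identity for $\delta_p^2$, and then $Q(y_0)-Q(y_m)=\delta_p^2/2$. The first inequality follows from Lemma 2.1(iii). The second follows from

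$$Q(y_0)-Q(y_m)\ge Q(y_0)-Q(y_1)=\frac{\|g_0\|^4}{2\langle g_0,M_pg_0\rangle}\ge\frac{\|g_0\|^2}{2\mu}.\qquad∎$$

Inequality (2.1) gives no uniform control of the step in directions where the weights are small. For those directions we use the next lemma, which does not depend on the sizes of the weights.

**Lemma 2.4.** *Let $v\in\mathbb R^N$. Suppose that $\langle A_kv,r_k(y)\rangle\ge0$ for every $k$ with $\varepsilon_k(x^{(p)})>0$ and every $y$ within distance $\|\Delta_p\|$ of both $x^{(p)}$ and $x^{(p+1)}$. Then $\langle v,\Delta_p\rangle\le0$.*

*Proof.* By Lemma 2.2(iii), the hypothesis applies to every inner iterate $y_i$. Hence $\langle v,g_i\rangle=\sum_k\varepsilon_k(x^{(p)})\langle A_kv,r_k(y_i)\rangle\ge0$, and Lemma 2.2(i) concludes. ∎

*Example 1.* Let $\tau:=\sqrt6$ and

$$\Theta(x_1,x_2):=\tfrac12x_1^2+\vartheta_{\rm TB}(|\tau-x_1+x_2|)+\vartheta_{\rm TB}(|\tau-x_1-x_2|).$$

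The origin is stationary. Fix $\lambda\in[0,1)$ and let $s\to0^+$. At $x=(s,\lambda s)$, the two Tukey weights satisfy $w_\mp\sim\frac23(1\mp\lambda)^2s^2$. The exact step leads to the point $x^+$ given by

$$x_1^+=\frac{4w_-w_+}{w_-+w_+}(\tau-x_1^+),\qquad x_2^+=\frac{w_+-w_-}{w_-+w_+}(\tau-x_1^+).$$

For $\lambda=0$ and small $s$, the resulting sequence converges to the origin. Its inner systems are nonsingular, but their smallest eigenvalues tend to zero.

For $\lambda>0$, we have $x^+\to(0,b)$ with $b:=2\tau\lambda/(1+\lambda^2)$, so the iteration map is discontinuous at the origin. The step length tends to $b$, while the decrease of $\Theta$ tends to $1-\vartheta_{\rm TB}(\tau-b)=O(b^3)$. Since $b$ can be arbitrarily small, no inequality $\Theta(x)-\Theta(x^+)\ge c\|x^+-x\|^2$ with $c>0$ holds near the origin. Moreover, $\nabla\Theta(x)=(s,0)+O(s^2)$, so the step is asymptotically orthogonal to the gradient.

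## 3. Global convergence to stationary points

In this section, (C1)–(C3) are the only standing assumptions.

### 3.1. Boundedness

*Notation.* Let $\mathfrak L$ be the finite family of subspaces $\bigcap_{k\in I}\operatorname{null}(A_k)$ with $I\subseteq\{1,\dots,K\}$; it contains $\mathbb R^N$. Let $P_L$ be the orthogonal projection onto $L$. The matrix $A_k$ is injective on the orthogonal complement of $L\cap\operatorname{null}(A_k)$ in $L$. Hence there is a $\sigma>0$, depending only on the matrices, such that

$$\|A_kv\|\ge\sigma\,\|v-P_{L\cap\operatorname{null}(A_k)}v\|\qquad\text{for all }k,\ L\in\mathfrak L,\ v\in L. \tag{3.1}$$

Fix $\alpha>\max_k\|a_k\|$. Given $\beta\ge0$, define

$$\rho_0:=0,\qquad \rho_{j+1}:=\rho_j+\frac{\Lambda(2\rho_j+\beta)+2\alpha}{\sigma},$$

and

$$F_\beta(x):=\max_{L\in\mathfrak L}\big(\|P_Lx\|^2+\rho_{\operatorname{codim}L}^2\big). \tag{3.2}$$

Then $\|x\|^2\le F_\beta(x)\le\|x\|^2+\rho_N^2$.

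**Lemma 3.1.** *Suppose $L$ attains the maximum in (3.2). Let $j:=\operatorname{codim}L$ and $v:=P_Lx$. For each $k$, either $L\subseteq\operatorname{null}(A_k)$, or $\langle A_kv,r_k(y)\rangle>0$ for all $y\in\overline{\mathcal B}(x,\rho_j+\beta)$.*

*Proof.* Comparing $L$ with $\mathbb R^N$ in (3.2) gives $\|x-v\|^2=\|x\|^2-\|v\|^2\le\rho_j^2$. Suppose that $L':=L\cap\operatorname{null}(A_k)$ differs from $L$. Then $\operatorname{codim}L'\ge j+1$, and comparing $L$ with $L'$ gives

$$\|v-P_{L'}v\|^2=\|P_Lx\|^2-\|P_{L'}x\|^2\ge\rho_{j+1}^2-\rho_j^2\ge(\rho_{j+1}-\rho_j)^2 .$$

By (3.1), $\|A_kv\|\ge\Lambda(2\rho_j+\beta)+2\alpha$. On the other hand, for $y\in\overline{\mathcal B}(x,\rho_j+\beta)$,

$$\|r_k(y)-A_kv\|\le\Lambda\|y-v\|+\alpha\le\Lambda(2\rho_j+\beta)+\alpha .$$

Thus $\langle A_kv,r_k(y)\rangle\ge\alpha\|A_kv\|>0$. ∎

**Lemma 3.2.** *Let $B$ be the value of $\rho_N$ for $\beta=0$. For every $w\in\mathbb R_+^K$, the function $Q_w$ has a minimizer of norm at most $B$.*

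*Proof.* Let $z$ be the minimizer orthogonal to $\operatorname{null}(M_w)$. Let $L$ attain the maximum defining $F_0(z)$, and let $v:=P_Lz$. We have

$$0=\langle v,\nabla Q_w(z)\rangle=\sum_kw_k\langle A_kv,r_k(z)\rangle .$$

By Lemma 3.1, this forces $L\subseteq\operatorname{null}(A_k)$ whenever $w_k>0$. So $L\subseteq\operatorname{null}(M_w)$ and $v=0$. Hence $\|z\|^2\le F_0(z)\le B^2$. ∎

**Theorem 3.3.** *There is a constant $\kappa$, depending only on $A_1,\dots,A_K$, such that every sequence generated by Algorithm 1 satisfies*

$$\|x^{(p)}-z\|^2\le\|x^{(0)}-z\|^2+\kappa^2\max_k\|r_k(z)\|^2\qquad\text{for all }p\in\mathbb N,\ z\in\mathbb R^N .$$

*Proof.* The algorithm commutes with translations, so we may assume that $z=0$. Take $\beta:=2B$. We show that $F:=F_\beta$ does not increase along $\mathcal X$.

Write $x:=x^{(p)}$, $x^+:=x^{(p+1)}$, and $\Delta:=\Delta_p$. Let $L$ attain the maximum defining $F(x^+)$, and let $j:=\operatorname{codim}L$ and $v:=P_Lx^+$.

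Suppose first that $\|\Delta\|\le\rho_j+2B$. Lemmas 3.1 and 2.4 give $\langle v,\Delta\rangle\le0$. Hence

$$\|P_Lx\|^2=\|v\|^2-2\langle v,\Delta\rangle+\|P_L\Delta\|^2\ge\|v\|^2,$$

and so $F(x)\ge\|v\|^2+\rho_j^2=F(x^+)$.

Suppose now that $\|\Delta\|>\rho_j+2B$. Lemmas 2.2(iv) and 3.2 give $\langle\Delta,x^+\rangle\le B\|\Delta\|$. Hence

$$F(x)\ge\|x^+-\Delta\|^2\ge\|x^+\|^2+\|\Delta\|(\|\Delta\|-2B)\ge\|v\|^2+\rho_j^2=F(x^+).$$

It follows that $\|x^{(p)}\|^2\le F(x^{(0)})\le\|x^{(0)}\|^2+\rho_N^2$. Both $B$ and $\rho_N$ are proportional to $\alpha$, with factors depending only on $N$, $\Lambda$, and $\sigma$. Letting $\alpha$ decrease to $\max_k\|a_k\|$ completes the proof. ∎

### 3.2. Convergence in terms of point-to-set distance

Let $\mathcal C$ be the set of cluster points of $\mathcal X$. A *continuum* is a nonempty compact connected set.

**Theorem 3.4.** *Every sequence generated by Algorithm 1 has the following properties.*

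(i) *$\Theta(x^{(p)})$ decreases to a finite limit $h$, and $\nabla\Theta(x^{(p)})\to0$.*

(ii) *$\Delta_p\to0$.*

(iii) *$\mathcal C$ is a continuum contained in $\{x\in\mathcal S:\Theta(x)=h\}$, and $\operatorname{dist}(x^{(p)},\mathcal C)\to0$.*

*Proof.* (i) This follows from (2.1), since $\Theta$ is bounded below. We also obtain $\delta_p\to0$.

(ii) Suppose the contrary. By Theorem 3.3, there is a subsequence along which $x^{(p)}\to x$ and $x^{(p+1)}\to x'$, with $v:=x'-x\ne0$. We may assume that the number $m\ge1$ of CG steps performed and the set

$$I:=\{k:\varepsilon_k(x^{(p)})>0,\ A_kv\ne0\}$$

are constant along it. All limits below are taken along this subsequence. The set $I$ is nonempty, since otherwise $v\in\operatorname{null}(M_p)$ would be orthogonal to $\Delta_p$, which tends to $v$. Put $\omega_p:=\sum_{k\in I}\varepsilon_k(x^{(p)})>0$.

*Step 1: the residuals indexed by $I$.* If $\|r_k(x)\|<\tau_k$, then $\varepsilon_k(x)>0$, and $\delta_p\to0$ forces $A_kv=0$. The corresponding terms of $\Theta$ are thus equal at $x$ and $x'$. All other terms take their maximum value at $x$. Since $\Theta(x')=\Theta(x)=h$, they also take it at $x'$. Therefore $\|r_k(x)\|\ge\tau_k$ implies $\|r_k(x')\|\ge\tau_k$.

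Let $k\in I$. We have $\|r_k(x)\|\le\tau_k$ by continuity, and the inequality cannot be strict because $A_kv\ne0$. So $\|r_k(x)\|=\tau_k\le\|r_k(x')\|$, and

$$2\langle A_kv,r_k(x')\rangle=\|r_k(x')\|^2-\|r_k(x)\|^2+\|A_kv\|^2>0 .$$

Let $y_0,\dots,y_m$ be the inner iterates of iteration $p$, and $g_0,\dots,g_m$ their gradients. The $y_i$ are bounded by Lemma 2.2(iii), and $y_m\to x'$. Hence there are constants $c,C>0$ such that, for large $p$,

$$\langle v,g_m\rangle\ge c\,\omega_p,\qquad \|M_pv\|\le C\omega_p,\qquad |\langle v,g_i\rangle|\le C\omega_p\quad(0\le i\le m). \tag{3.3}$$

*Step 2: an inner iterate near $x$ with a small gradient.* Passing to a further subsequence, assume that each ratio $\|g_i\|/\omega_p$ has a limit in $[0,+\infty]$. Let $j$ be the first index less than $m$ for which this limit is finite, and let $j:=m$ if there is none.

For $i<j$, (3.3) gives $\langle v,g_i\rangle/\|g_i\|\to0$. In the expansion of Lemma 2.2(i), orthogonality gives $c_i\|g_i\|\le\|y_j-y_0\|\le\|\Delta_p\|$. Consequently $\langle v,y_j-y_0\rangle\to0$. By Lemma 2.2(iii),

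$$\|y_j-y_0\|^2\le\langle y_j-y_0,\Delta_p\rangle=\langle y_j-y_0,v\rangle+o(1)\to0 .$$

Thus $y_j\to x$. In particular $j<m$, and so $\|g_j\|=O(\omega_p)$.

*Step 3: contradiction.* Write $y_m-y_j=v+e$ with $e\to0$. Then $g_m=g_j+M_pv+M_pe$. Lemma 2.2(ii) and (3.3) yield

$$0=\langle g_m,v+e\rangle=\langle g_m,v\rangle+\langle g_j+M_pv,e\rangle+\langle M_pe,e\rangle\ge c\,\omega_p-o(\omega_p),$$

which is impossible for large $p$.

(iii) The cluster set of a bounded sequence is nonempty and compact, and the distance from the sequence to it tends to zero. It is connected when the steps tend to zero [19, Theorem 26.1]. The inclusion follows from (i). ∎

A sequence that reaches $\mathcal S$ stays where it is. So if $\mathcal X$ does not converge, then $\mathcal C$ lies in the boundary of $\mathcal S$. All the conclusions of [1, Theorems 3.7 and 3.12] therefore hold without (C4) and without any assumption on $\mathcal L_0$.

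### 3.3. Convergence in norm

**Theorem 3.5.** *A sequence generated by Algorithm 1 converges if and only if its weights $\varepsilon(x^{(p)})$ converge. In that case its limit is a stationary point of $\Theta$.*

*Proof.* Necessity follows from the continuity of $\varepsilon$, and stationarity from Theorem 3.4. Suppose that $\varepsilon(x^{(p)})\to w$, and let $J:=\{k:w_k>0\}$. Every $y\in\mathcal C$ satisfies $\varepsilon(y)=w$ and $\nabla\Theta(y)=0$, so it minimizes $Q_w$. Hence

$$A_k(y-y')=0\qquad\text{for all }k\in J\text{ and }y,y'\in\mathcal C. \tag{3.4}$$

For $k\notin J$, the threshold $\tau_k$ is finite and $\|r_k\|\ge\tau_k$ on $\mathcal C$.

*Step 1: choice of a cluster point.* For $y\in\mathcal C$, let $T(y):=\{k\notin J:\|r_k(y)\|=\tau_k\}$. Choose $x^*\in\mathcal C$ for which $T:=T(x^*)$ has the fewest elements. Choose $R>0$ such that $\|r_k\|>\tau_k$ on $\overline{\mathcal B}(x^*,R)$ for all $k\notin J\cup T$. The weights with these indices vanish on that ball.

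Let $\mathcal C_R:=\mathcal C\cap\overline{\mathcal B}(x^*,R)$. For $y\in\mathcal C_R$ we have $T(y)\subseteq T$, and so $T(y)=T$ by minimality. Expanding $\|r_k(y)\|^2=\|r_k(x^*)\|^2$ gives

$$\langle A_k(y-x^*),r_k(x^*)\rangle=-\tfrac12\|A_k(y-x^*)\|^2\qquad(k\in T,\ y\in\mathcal C_R). \tag{3.5}$$

*Step 2: a direction that increases the nonconstant residuals.* Let $T'$ be the set of $k\in T$ such that $A_k(z_k-x^*)\ne0$ for some $z_k\in\mathcal C_R$. Let $J':=J\cup(T\setminus T')$. By (3.4) and the definition of $T'$,

$$A_k(y-x^*)=0\qquad(k\in J',\ y\in\mathcal C_R). \tag{3.6}$$

Put $u:=\gamma\sum_{l\in T'}(x^*-z_l)$ with $\gamma>0$; thus $u=0$ if $T'$ is empty. Then $A_ku=0$ for $k\in J'$. For $k\in T'$, (3.5) gives

$$\langle A_ku,r_k(x^*)\rangle=\frac\gamma2\sum_{l\in T'}\|A_k(z_l-x^*)\|^2>0 .$$

We fix $\gamma$ so that all these numbers are at least $2$.

*Step 3: the sequence cannot keep leaving a small ball.* Suppose that $\mathcal X$ does not converge to $x^*$. Choose $\rho\in(0,R]$ so small that $\|x^{(p)}-x^*\|\ge\rho$ for infinitely many $p$, that $3\Lambda^2\rho\|u\|<1$, and that

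$$\langle A_ku,r_k(z)\rangle\ge1\qquad\big(k\in T',\ z\in\overline{\mathcal B}(x^*,2\rho)\big). \tag{3.7}$$

Take indices $p_i\to\infty$ with $x^{(p_i)}\to x^*$ and $\|x^{(p_i)}-x^*\|<\rho$. Let $q_i$ be the first index after $p_i$ with $\|x^{(q_i)}-x^*\|\ge\rho$. Since $\Delta_p\to0$, we may assume that $x^{(q_i)}\to y$, where $y\in\mathcal C_R$ and $\|y-x^*\|=\rho$. Define

$$v:=y-x^*+3\Lambda^2\rho^2u .$$

By (3.6), $A_kv=0$ for $k\in J'$. For $k\in T'$ and $z\in\overline{\mathcal B}(x^*,2\rho)$, (3.5) and (3.7) give

$$\langle A_kv,r_k(z)\rangle\ge-\tfrac12\|A_k(y-x^*)\|^2+\langle A_k(y-x^*),A_k(z-x^*)\rangle+3\Lambda^2\rho^2\ge\big(-\tfrac12-2+3\big)\Lambda^2\rho^2>0 .$$

Let $i$ be large and $p_i\le p<q_i$. Then $\|x^{(p)}-x^*\|<\rho$ and $\|\Delta_p\|\le\rho$, and every $k$ with $\varepsilon_k(x^{(p)})>0$ belongs to $J'\cup T'$. So Lemma 2.4 gives $\langle v,\Delta_p\rangle\le0$. Summing over $p_i\le p<q_i$ and letting $i\to\infty$, we obtain

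$$0\ge\langle v,y-x^*\rangle\ge\rho^2-3\Lambda^2\rho^3\|u\|>0,$$

a contradiction. ∎

**Corollary 3.6.** *Suppose that, for every $h\in\mathbb R$, the set $\{\varepsilon(x):x\in\mathcal S,\ \Theta(x)=h\}$ contains no connected subset with more than one point. This holds if these sets are countable, and in particular if $\mathcal S$ is level-discrete. Then every sequence generated by Algorithm 1 converges to a stationary point.*

*Proof.* By Theorem 3.4(iii), $\varepsilon(\mathcal C)$ is a connected subset of one of these sets, so it is a single point. Since $\operatorname{dist}(x^{(p)},\mathcal C)\to0$, the weights converge, and Theorem 3.5 applies. The special cases hold because discrete subsets of $\mathbb R^N$ are countable, and a countable connected subset of $\mathbb R^K$ has at most one point. ∎

*Remark 2.* When (C4) fails, $\mathcal S$ is never level-discrete, so the hypothesis of [1, Theorem 3.9] had to be changed. Indeed, let $y\neq0$ be a common null vector of the $A_k$ with $\tau_k=+\infty$. The sum of the terms of $\Theta$ for which $A_ky=0$ has a stationary point $x$, by Theorem 3.4 (take any $x$ if there is no such term). For large $t$, the points $x+ty$ are stationary for $\Theta$ and lie in a single level set. They all have the same weights, so they are no obstacle to Corollary 3.6.

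**Definition 3.7.** *The functional $\Theta$ has the* KL property *at $x^*$ if there are $\nu>0$ and a continuous concave function $\psi:[0,\nu)\to\mathbb R_+$, with $\psi(0)=0$ and a continuous positive derivative on $(0,\nu)$, such that*

$$\psi'\big(\Theta(x)-\Theta(x^*)\big)\,\|\nabla\Theta(x)\|\ge1$$

*for all $x$ near $x^*$ with $0<\Theta(x)-\Theta(x^*)<\nu$.*

The first part of the next proof is the usual KL argument [8, 9], applied to the seminorms $\delta_p$. It yields convergence of the weights, and Theorem 3.5 then supplies convergence of the iterates.

**Theorem 3.8.** *Suppose that $\Theta$ has the KL property at each of its stationary points. Then every sequence generated by Algorithm 1 converges to a stationary point $x^*$, and $\sum_p\delta_p<+\infty$. If $M_{\varepsilon(x^*)}$ is nonsingular, which is the case under* (C4), *then $\sum_p\|\Delta_p\|<+\infty$.*

*Proof.* Let $h_p:=\Theta(x^{(p)})-h$, with $h$ as in Theorem 3.4. If some $h_p$ is zero, then $x^{(p)}$ is stationary by (2.1) and the sequence is eventually constant. So assume that $h_p>0$ for all $p$.

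Cover the compact set $\mathcal C$ by finitely many open neighborhoods from Definition 3.7, and let $\psi$ be the sum of the corresponding functions. By Theorem 3.4, $\psi'(h_p)\|\nabla\Theta(x^{(p)})\|\ge1$ for all large $p$. Concavity and (2.1) then give

$$\psi(h_p)-\psi(h_{p+1})\ge\psi'(h_p)(h_p-h_{p+1})\ge\frac{\delta_p^2}{2\|\nabla\Theta(x^{(p)})\|}\ge\frac{\delta_p}{2\sqrt\mu}.$$

Hence $\sum_p\delta_p<+\infty$.

Fix $k$, and suppose that $\varepsilon_k(x^{(p)})$ does not tend to zero. Then it is at least $2c$ infinitely often, for some $c>0$. Being continuous, monotone, and bounded, $\theta_k^\ddagger$ is uniformly continuous. Choose $\rho>0$ such that $|\theta_k^\ddagger(t)-\theta_k^\ddagger(t')|\le c$ whenever $|t-t'|\le\rho$. Then choose $p$ with $\varepsilon_k(x^{(p)})\ge2c$ and $\sum_{l\ge p}\delta_l\le\rho\sqrt c$.

If $\varepsilon_k(x^{(l)})\ge c$ for $p\le l\le q$, then $\|A_k\Delta_l\|\le\delta_l/\sqrt c$ for these $l$. So $\|r_k(x^{(q+1)})-r_k(x^{(p)})\|\le\rho$, and therefore $\varepsilon_k(x^{(q+1)})\ge c$. By induction, $\|A_k\Delta_l\|\le\delta_l/\sqrt c$ for all $l\ge p$. Hence the $k$th residual converges, and so does the $k$th weight.

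All the weights thus converge, and $\mathcal X$ converges to some $x^*\in\mathcal S$ by Theorem 3.5. If $M_{\varepsilon(x^*)}$ is nonsingular, then $\|\Delta_p\|=O(\delta_p)$, which proves the last assertion. ∎

We call the potentials *tame* if their restrictions to bounded intervals are all definable in one o-minimal structure on the real field.

**Corollary 3.9.** *Suppose that the potentials satisfy* (C1)–(C3) *and are tame. For all matrices $A_k$, vectors $a_k$, starting points, and integers $m_p\ge1$, Algorithm 1 converges to a stationary point of $\Theta$.*

*Proof.* The restriction of $\Theta$ to any ball is definable and $C^1$. Such a function has the KL property at every interior point of the ball; see [20] and [21, Theorem 4.1]. Theorem 3.8 applies. ∎

*Example 2.* By Wilkie's theorem [22], functions defined in finitely many pieces by algebraic operations, exponentials, and logarithms are tame. This includes the minimal surface, Huber, Lorentzian, Geman–McClure, and Tukey potentials, in any combination. In particular, Algorithm 1 converges from every starting point on the objectives $\Theta_{\ell_2}$ and $\Theta_{\ell_1}$ of [1, sections 5.2 and 5.3], which are not coercive and violate (C4). Continuation and additional penalties may still improve the quality of the limit.

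## 4. Divergence for smooth objectives

We now show that the continuum in Theorem 3.4 need not be a point, even under all the standing assumptions of [1].

**Theorem 4.1.** *There is a coercive $C^\infty$ functional $\Theta:\mathbb R^4\to\mathbb R$ of the form (1.1), with strictly increasing $C^\infty$ potentials, that satisfies* (C1)–(C4) *and has the following property. There is a nonempty open set $\mathcal U$ such that every sequence generated by Algorithm 1 from a point of $\mathcal U$ has the cluster set $\{0\}\times[-1,1]\times\{0\}\times\{0\}$.*

*Proof.* Write $x=(s,\xi,z_1,z_2)$. We construct a valley along which $\xi=\sin(1/s)$. The auxiliary variables $z_1$ and $z_2$ allow us to do so using only functions of one variable and a polynomial.

*Step 1: the objective.* For $s>0$, let

$$\varphi(s):=\tfrac12e^{-1/s},\qquad f_1(s):=s+\varphi(s),\qquad f_2(s):=s+\varphi(s)\sin(1/s).$$

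For $s\le0$, let $\varphi(s):=0$ and $f_i(s):=s$. These functions are $C^\infty$, and $|f_i'-1|\le2\sqrt2\,e^{-2}<\frac12$, so each $f_i$ is a diffeomorphism of $\mathbb R$. Put

$$e_i:=z_i-f_i(s),\qquad b_i:=f_i^{-1}(z_i)-s,\qquad V_i:=\int_{f_i(s)}^{z_i}\big(f_i^{-1}(t)-s\big)\,dt .$$

Here $V_i$ is the gap in Young's inequality. The derivative of $f_i^{-1}$ lies in $[\frac23,2]$, so

$$\tfrac23|e_i|\le|b_i|\le2|e_i|,\qquad \tfrac13e_i^2\le V_i\le e_i^2 .$$

Define

$$q:=z_2-s-\xi(z_1-s),\qquad V:=V_1+V_2+\tfrac12q^2,\qquad \Xi:=V+\varphi(s)^6 .$$

If $G_i$ is a primitive of $f_i^{-1}$, then $V_i=G_i(z_i)-G_i(f_i(s))+sf_i(s)-sz_i$. So $\Xi$ is the sum of a polynomial and of smooth functions of single coordinates. By Lemma A.1, there is a functional $\Theta$ with the regularity stated in the theorem such that $\Theta-\Xi$ is constant on $\overline{\mathcal B}(0,4)$.

For $s>0$, writing $\varphi$ for $\varphi(s)$, we have

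$$q=\varphi\,\big(\sin(1/s)-\xi\big)+e_2-\xi e_1, \tag{4.1}$$

$$\nabla\Xi=\big(-e_1-e_2+(\xi-1)q+6\varphi^6/s^2,\ \ -(\varphi+e_1)q,\ \ b_1-\xi q,\ \ b_2+q\big). \tag{4.2}$$

*Step 2: estimates in the valley.* For a small $s_0>0$, let

$$\mathcal U:=\{x:\ s>0,\ \ V(x)<\varphi(s)^6,\ \ \Xi(x)<\varphi(s_0)^6\}.$$

This set is open, and $s<s_0$ on it. It contains the points $(s,\sin(1/s),f_1(s),f_2(s))$ with $0<s<s_0$. Below, $c$ and $C$ denote positive constants that do not depend on $s_0$ once it is small enough.

On $\mathcal U$ we have $|e_i|\le2\varphi^3$ and $|q|\le2\varphi^3$. By (4.1), $|\xi-\sin(1/s)|\le(4+2|\xi|)\varphi^2$. Since $\varphi\le\frac12$, this gives

$$|\xi-\sin(1/s)|\le12\varphi^2. \tag{4.3}$$

For small $s_0$, it follows that $|\xi|\le2$ on $\mathcal U$ and that $\mathcal U\subset\overline{\mathcal B}(0,3)$. As $\varphi+e_1\ge\varphi/2$, the second component of (4.2) gives $|q|\le2\|\nabla\Xi\|/\varphi$. The last two components then give $|b_i|\le C\|\nabla\Xi\|/\varphi$. Together with a direct upper bound on (4.2), this yields

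$$c\,\varphi^2V\le\|\nabla\Xi\|^2\le C\varphi^6\qquad\text{on }\mathcal U. \tag{4.4}$$

*Step 3: $\mathcal U$ is invariant.* Let $x\in\mathcal U$, and let $x^+$ be the next iterate, with first coordinate $s^+$. By (C4) and compactness, the smallest eigenvalue of $M_{\varepsilon(x)}$ is bounded away from zero on $\overline{\mathcal B}(0,3)$. The identity in Lemma 2.3 and (4.4) therefore give

$$\|x^+-x\|\le C\|\nabla\Xi(x)\|\le C\varphi^3 .$$

For small $s_0$, this implies that $x^+\in\overline{\mathcal B}(0,4)$, that $s^+\ge s/2$, and that

$$\Big|\frac1{s^+}-\frac1s\Big|\le\frac{C\varphi^3}{s^2},\qquad \varphi(s^+)^6\ge\varphi^6\Big(1-\frac{C\varphi^3}{s^2}\Big). \tag{4.5}$$

On the other hand, (2.1) and (4.4) give, for some $c\in(0,1]$,

$$\Xi(x^+)\le\varphi^6+(1-c\varphi^2)V(x)<(2-c\varphi^2)\varphi^6 .$$

Since $\varphi(s)/s^2\to0$ as $s\to0^+$, the right-hand side is at most $2\varphi(s^+)^6$ when $s_0$ is small. Thus $V(x^+)<\varphi(s^+)^6$. Also $\Xi(x^+)\le\Xi(x)<\varphi(s_0)^6$. So $x^+\in\mathcal U$.

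*Step 4: the cluster set.* Let $x^{(0)}\in\mathcal U$, and denote by $s_p$ and $\xi_p$ the first two coordinates of $x^{(p)}$. By Theorem 3.4, $\nabla\Xi(x^{(p)})\to0$.

Suppose that a subsequence of $(s_p)$ has a positive limit. Along it, $V\to0$ by (4.4), so $e_1$, $e_2$, and $q$ tend to zero. The first component of (4.2) then has a positive limit, a contradiction. Hence $s_p\to0$, and the last two coordinates of $x^{(p)}$ also tend to zero.

The sequence $1/s_p$ tends to $+\infty$, and its increments tend to zero by (4.5). So the cluster set of $\sin(1/s_p)$ is $[-1,1]$. By (4.3), the same is true of $\xi_p$. ∎

## Appendix A. Sums of ridge functions as objective functionals

**Lemma A.1.** *Let $\Xi:\mathbb R^N\to\mathbb R$ be the sum of a polynomial and of finitely many functions $x\mapsto f(\langle u,x\rangle)$ with $f\in C^\infty(\mathbb R)$ and $u\in\mathbb R^N$. There is a coercive $C^\infty$ functional $\Theta$ of the form (1.1), with strictly increasing $C^\infty$ potentials, that satisfies* (C1)–(C4) *and such that $\Theta-\Xi$ is constant on $\overline{\mathcal B}(0,4)$.*

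*Proof.* By polarization, every polynomial is a linear combination of powers of linear forms. So we can write $\Xi(x)=\sum_lf_l(\langle u_l,x\rangle)$, a finite sum with smooth functions $f_l$ and unit vectors $u_l$. Adding zero terms if necessary, we assume that the $u_l$ span $\mathbb R^N$. Multiplying by a cutoff, we assume that each $f_l$ is supported in $[-5,5]$; this does not change $\Xi$ on $\overline{\mathcal B}(0,4)$.

Let $\omega:\mathbb R_+\to(0,+\infty)$ be $C^\infty$, nonincreasing, constant near zero, and equal to $1/t$ for $t\ge1$. The function $\vartheta(t):=\int_0^t t'\omega(t')\,dt'$ satisfies (C1)–(C3). It is quadratic near zero and affine with slope $1$ on $[1,+\infty)$. For $c>0$, put

$$\theta_l(t):=c\,\vartheta(t)+f_l(t-7).$$

On $[0,2]$ we have $\theta_l=c\vartheta$. On $[1,+\infty)$ we have $\theta_l'(t)/t=(c+f_l'(t-7))/t$, whose derivative has the sign of $tf_l''(t-7)-f_l'(t-7)-c$. For large $c$, the function $\theta_l'(t)/t$ is therefore positive, bounded, and nonincreasing. So $\theta_l$ satisfies (C1)–(C3) and is strictly increasing and unbounded. Define

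$$\Theta(x):=\sum_l\Big(\theta_l\big(|\langle u_l,x\rangle+7|\big)+c\,\vartheta\big(|\langle u_l,x\rangle-7|\big)\Big).$$

This functional is $C^\infty$ because its potentials are quadratic near zero. It is coercive and satisfies (C4) because the $u_l$ span $\mathbb R^N$. Finally, $\vartheta(7+t)+\vartheta(7-t)=2\vartheta(7)$ for $|t|\le4$, so $\Theta-\Xi$ is constant on $\overline{\mathcal B}(0,4)$. ∎
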